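# Sharp limits of compensator-based bump hunting: the completely monotone background case

Claude

*Autonomous unpublished manuscript*

## Abstract

In the absence of background-only data, the test of Banerjee and Algeri (2026b) gives up power in exchange for validity. This manuscript determines how much power must be given up when Poisson counts are finely binned on an interval, validity is required for every completely monotone background, and the true background has a Pareto component. Let $T$ be the expected number of events. For a known line of width of order $1/\log T$, we find the exact asymptotic power envelope: the information carried by frequencies below an explicit cutoff is lost, and the rest is retained. For a Gaussian line of fixed width, the smallest detectable intensity is $\exp\{-(C+o(1))(\log T)^{2/3}\}$, with $C$ explicit, so no polynomial rate is attainable. For positive continuous line shapes, compensator-based tests approach these limits arbitrarily closely, provided that the postulated background is allowed to depend on $T$.

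## 1. Introduction

Let $\mathcal X=[a,b]$, with $0<a<b$, be split into intervals $\{\Delta_i\}_{i=1}^k$ with centres $\{x_i\}_{i=1}^k$. We observe independent Poisson counts with

$$
E[n_i]=T\int_{\Delta_i}f(x)dx,\qquad f=(1-\eta)f_b+\eta f_s,
\tag{1}
$$

where the signal density $f_s$ is known and the background density $f_b$ is not. The hypotheses of interest are

$$
H_0:\eta=0\quad\text{versus}\quad H_1:\eta>0.
\tag{2}
$$

Limits are taken as $T\to\infty$, with $\max_i|\Delta_i|=O(1/T)$. This covers the sparse regime of Algeri and Khmaladze (2024), in which $T/k$ has a finite positive limit, with bins of equal length on either the linear or the logarithmic scale.

Independent background-only counts $m_i$, with means $T_b\int_{\Delta_i}f_b$, may also be available. In that case we assume $T_b/(T+T_b)\to\gamma\in(0,1)$; otherwise, we set $\gamma=0$. Write $N=\sum_i n_i$ and $M=\sum_i m_i$.

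For $\gamma=0$, Banerjee and Algeri (2026a,b) test (2) by inflating a fitted, smoothly decaying baseline near the signal. The amount of inflation is chosen by inspection, and it matters: in their binned Fermi LAT example, the $p$-value ranges from about $10^{-6}$ to about $10^{-1}$ over the three choices tabulated. We ask how much of this loss is unavoidable.

The question requires a definition of smooth decay. Let $\mathcal C$ be the class of probability densities on $\mathcal X$ of the form

$$
f_b(x)=\int_{[0,\infty)}e^{-tx}\nu(dt),\qquad \nu\ge0,
\tag{3}
$$

with the integral finite for all $x>0$. These are the *completely monotone* backgrounds. Fix $\alpha\in(0,1/2)$. A sequence of tests is called *valid* if

$$
\limsup_{T\to\infty}\ \sup_{f_b\in\mathcal C}P_{f_b,\eta=0}(\text{reject})\le\alpha .
$$

Our lower bounds hold at every true background that satisfies the following condition.

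**(A1)** For some $c_0>0$ and some integer $p\ge1$, $\nu(dt)\ge c_0\min(t,1)^p\,dt$.

A Pareto density, $f_b\propto x^{-(\beta+1)}$ with $\beta>0$, has $\nu(dt)\propto t^\beta dt$. Hence (A1) holds for the Fermi LAT background, and for any mixture of a Pareto density with another member of $\mathcal C$. The answers are expressed through

$$
Q=\left[\int_0^a\frac{dx}{\sqrt{(a^2-x^2)(b^2-x^2)}}\right]^{-1},\qquad
\rho(x)=\frac{Q}{\sqrt{(x^2-a^2)(b^2-x^2)}}.
\tag{4}
$$

Townsend et al. (2026) propose finite exponential mixtures as background models for resonance searches and study their bias and coverage numerically. Mukherjee and Caldwell (2026) remove an unknown background by discarding low Fourier modes, with a threshold determined by a smoothing filter. The closest mathematical work is that of Brown and Grabovsky (2024), who find the exact power law for extrapolating a completely monotone function to the right of an interval and show that extrapolation to the left is impossible. That linear statistics are nearly optimal for convex hypotheses is known in considerable generality (Donoho, 1994; Goldenshluger et al., 2015), but those results do not evaluate the optimum. To our knowledge, neither a power envelope nor a detection rate has been obtained for (2) over $\mathcal C$.

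Section 2 describes the tests. Section 3 treats narrow lines, with or without a background-only sample, and Section 4 treats Gaussian lines of fixed width. Proofs are collected in Appendix A.

## 2. Compensator-based inference under complete monotonicity

Given a postulated background $g$, Banerjee and Algeri (2026a,b) consider the score $S=f_s/g-1$. Their compensator $\delta$ is a positive multiple of $\int Sf_b$, and a test based on the sample mean of $S$ is conservative when $\delta\le0$.

No fixed continuous score $S\not\equiv0$ can be conservative over $\mathcal C$ and also detect faint signals under (A1). Indeed, $t\mapsto\int S(x)e^{-tx}dx$ would be analytic, non-positive and not identically zero. Then $\int Sf_b<0$, and so $\int Sf<0$ for all small $\eta$. We therefore let the score depend on $T$.

Let $w=w_T$ and $u=u_T$ be deterministic functions that are constant on each bin, and set

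$$
\widehat d=\frac1N\sum_{i=1}^kn_i(w+u)(x_i)-\frac1M\sum_{i=1}^km_iu(x_i),\qquad
\widehat s^{\,2}=\frac{\widehat\sigma^2_{w+u}}N+\frac{\widehat\sigma^2_u}M .
$$

Here $\widehat\sigma^2_{w+u}$ and $\widehat\sigma_u^2$ are the empirical variances on the physics and background-only samples, respectively. When $\gamma=0$, we take $u=0$ and drop all terms involving the second sample. With $z_\alpha=\Phi^{-1}(1-\alpha)$, the test rejects when

$$
\widehat d>z_\alpha\widehat s ,
\tag{5}
$$

and does not reject if a sample it uses is empty. The population counterparts of $\widehat d$ and $\widehat s^{\,2}$ are

$$
d_T=\int wf_b+\eta\int(w+u)(f_s-f_b),\qquad
s_T^2=\frac{Var_f(w+u)}T+\frac{Var_{f_b}(u)}{T_b}.
$$

**Lemma 1.** *Suppose that $\|w\|_\infty+\|u\|_\infty\le T^{o(1)}$ and that, for large $T$,*

$$
\int wf_b\le-T^{-3/4}\quad\text{for all }f_b\in\mathcal C.
\tag{6}
$$

*Then the test (5) is valid. Moreover, along any sequence of models with $s_T\ge T^{-7/8}$, we have $(\widehat d-d_T)/s_T\xrightarrow{d}\mathcal N(0,1)$ and $\widehat s/s_T\xrightarrow{P}1$.*

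The next lemma shows that such weights are scores of postulated backgrounds.

**Lemma 2.** *Let $f_s$ be positive and continuous on $\mathcal X$. If (6) holds and $\int wf_s>0$, then $g=f_s/(1+c_1w)$ is a positive probability density for some $c_1>0$.*

Both lemmas are proved in Appendix A.1. For this $g$ we have $S=c_1w$, so the compensator is negative throughout $\mathcal C$. When $u=0$, the ratio $\widehat d/\widehat s$ is the statistic $\mathcal Z_3$ of Banerjee and Algeri (2026b), computed with a fully specified $g$. Their limit theorem does not cover this $g$, which depends on $T$ and has jumps. Lemma 1 takes its place.

## 3. Inference on a narrow line

Let $\varphi$ be a bounded probability density on $\mathbb R$, fix $\mu\in(a,b)$, and assume that

$$
f_s(x)\propto\varphi\Big(\frac{x-\mu}{\sigma}\Big)\ \text{ on }\mathcal X,\qquad \sigma\log T\to\tau\in(0,\infty).
\tag{7}
$$

For fixed $f_b\in\mathcal C$ and $h>0$, consider the alternatives

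$$
\eta=\frac{h}{\|\varphi\|_2}\sqrt{\frac{\sigma f_b(\mu)}{T}} .
\tag{8}
$$

If $f_b$ were known, the best limiting power would be $\Phi(h-z_\alpha)$. With $\widehat\varphi(\xi)=\int\varphi(s)e^{-i\xi s}ds$, define

$$
I_\gamma(\Omega)=\gamma+(1-\gamma)\,\frac{\int_{|\xi|>\Omega}|\widehat\varphi(\xi)|^2d\xi}{\int_{\mathbb R}|\widehat\varphi(\xi)|^2d\xi},
\qquad
\Omega^*=\frac{\tau\rho(\mu)}2 .
\tag{9}
$$

**Proposition 1.** *Assume (7) and let $\gamma\in[0,1)$.*

*(i) If $f_b$ satisfies (A1), the power of every valid test against (8) has limit superior at most*

$$
\Phi\Big(h\sqrt{I_\gamma(\Omega^*)}-z_\alpha\Big).
$$

*This remains true if the unbinned data are observed.*

*(ii) For each $\Omega>\Omega^*$ with $I_\gamma(\Omega)>0$, there is a valid test of the form (5) whose power against (8) tends to $\Phi\big(h\sqrt{I_\gamma(\Omega)}-z_\alpha\big)$, for every $f_b\in\mathcal C$ and every $h>0$. If $\gamma=0$ and $\varphi$ is positive and continuous, this is the compensator-based test for the density $g$ of Lemma 2.*

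The proof is in Appendix A.5. Since $I_\gamma$ is continuous, the bound in (i) cannot be lowered. For standard Gaussian and Breit–Wigner (Cauchy) shapes, respectively,

$$
I_0(\Omega^*)=\operatorname{erfc}(\Omega^*)\qquad\text{and}\qquad I_0(\Omega^*)=e^{-2\Omega^*}.
$$

The proposition also compares a shape assumption with a labeled sample. The two-sample tests of Banerjee and Algeri (2026b) contrast the means of one score over the two datasets. By the Cauchy–Schwarz inequality, such a contrast has standardized mean at most $h\sqrt\gamma+o(1)$, whichever deterministic score is used. Complete monotonicity alone is therefore worth a background-only sample of relative size

$$
\frac{T_b}T=\frac{I_0(\Omega^*)}{1-I_0(\Omega^*)}.
\tag{10}
$$

When both are available, the fractions of information lost multiply: $1-I_\gamma=(1-\gamma)(1-I_0)$.

### 3.1. Case study: the Fermi LAT configuration

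The example of Banerjee and Algeri (2026b) has a Pareto background on $[1,35]$ GeV and a Gaussian line with $\mu=3.5$ and $\sigma=0.35$. Thus $Q\approx22.28$ and $\rho(\mu)\approx0.191$. Table 1 evaluates (9) and (10) with $\tau$ replaced by $\sigma\log T$.

| $T$ | $\Omega^*$ | $I_0(\Omega^*)$ | Equivalent $T_b/T$ |
|---|---|---|---|
| $2338$ | 0.259 | 0.71 | 2.5 |
| $10^5$ | 0.384 | 0.59 | 1.4 |
| $10^7$ | 0.538 | 0.45 | 0.8 |

*Table 1: Limiting formulas for the information retained without background-only data. The first row uses the size of the physics sample in the original analysis.*

The background-only sample in that analysis has 4427 events, which gives $\gamma\approx0.65$. The formulas assign a similar value, $0.71$, to complete monotonicity, and $0.90$ to the two together. These figures are only indicative: they ignore detector effects, the large parameter is $\log T$, and we prove no finite-sample error bound.

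## 4. Bump hunting with a Gaussian line of fixed width

The fraction $I_0(\Omega^*)$ tends to zero as $\tau\to\infty$, which suggests that a line of fixed width is detected at a different rate. Let

$$
f_s(x)\propto\exp\Big\{-\frac{(x-\mu)^2}{2\sigma^2}\Big\}\ \text{ on }\mathcal X,\qquad
A_T=\Big(\frac{Q\log T}{2\sigma}\Big)^{2/3},
$$

with $\mu\in(a,b)$ and $\sigma>0$ fixed.

**Proposition 2.** *Let $\gamma=0$ and $\eta=\exp(-cA_T)$, with $c>0$ fixed.*

*(i) If $c>3/4$ and $f_b$ satisfies (A1), there are backgrounds $\widetilde f_{b,T}\in\mathcal C$ such that the total variation distance between the laws of the data under $(f_b,\eta)$ and under $(\widetilde f_{b,T},0)$ tends to zero, even for unbinned data. In particular, no valid test has limiting power above $\alpha$.*

*(ii) If $c<3/4$, there are postulated backgrounds $g_T$ whose compensator is negative throughout $\mathcal C$ and whose test is valid. The power of this test tends to one for every $f_b\in\mathcal C$.*

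The proof is in Appendix A.6. The threshold decays more slowly than any power of $T$, and the leading term of its logarithm does not depend on $\mu$.

Part (i) applies to every procedure, including one that fits a baseline and then chooses its inflation from the data. Suppose that, for some $\varepsilon>0$, a procedure detects $\eta=T^{-\varepsilon}$ on a Pareto background with probability tending to one. The proof of (i) covers all $\eta\le\exp(-cA_T)$. Hence the same procedure makes a false discovery, with probability tending to one, along a sequence of completely monotone backgrounds.

Proposition 2 is a statement about rates. With the Fermi LAT parameters, $\frac34A_T$ falls below $\frac12\log T$ only when $\log T$ exceeds about 3400, so Proposition 1 is the relevant limit there. We also note that the weights in both propositions are explicit except for a small correction, whose existence is proved by a compactness argument.

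## Appendix A. Proof of main results

Throughout, $C$ denotes constants that do not depend on $T$. We write $\overline\psi$ for the function obtained by averaging $\psi$ over each bin. For a function or signed measure $\psi$, we write $\mathcal L\psi(t)=\int e^{-tx}\psi(dx)$.

### A.1. Proof of Lemmas 1 and 2

Condition on $N$ and $M$, recalling that $N/T$ and $M/T_b$ tend to one in probability. Then $\widehat d$ is a sum of independent terms bounded by $T^{-1+o(1)}$, with mean $d_T$ and variance $(1+o(1))s_T^2$.

If $s_T\ge T^{-7/8}$, Lindeberg's condition holds. If $\widehat s^{\,2}$ is centred at the true means, it has expectation $(1+o(1))s_T^2$ and variance at most $T^{-2+o(1)}s_T^2=o(s_T^4)$. Centring at the sample means changes it by $O_P(s_T^2/T)$. This proves the two limits.

Now take any sequence of null models, so that $d_T\le-T^{-3/4}$. Along the indices with $s_T\ge T^{-7/8}$, the rejection probability is at most $\alpha+o(1)$. Along the others, Chebyshev's inequality gives $P(\widehat d>0)\to0$. Lemma 1 follows.

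For Lemma 2, note that $\min w<0$ by (6). The map $c_1\mapsto\int f_s/(1+c_1w)$ is continuous on $[0,1/|\min w|)$. At zero it equals one and has negative derivative. It diverges at the right endpoint, because $w$ attains its minimum on a whole bin. Hence it equals one at some $c_1>0$. $\square$

### A.2. Zolotarev's rational function

We use the following classical theorem (Zolotarev, 1877; see Akhiezer, 1990, and Wachspress, 2013). Let $\operatorname{dn}$ be the Jacobi function of modulus $\sqrt{1-a^2/b^2}$, and let $K'$ be the complete elliptic integral of the first kind with that modulus. For $J\ge1$, let $y_1<\dots<y_J$ be the numbers $b\operatorname{dn}\big((2j-1)K'/(2J)\big)$, $1\le j\le J$, in increasing order. They lie in $(a,b)$, and

$$
B(z)=\prod_{j=1}^J\frac{z-y_j}{z+y_j}
$$

attains its maximum modulus $\epsilon$ on $[a,b]$, with alternating signs, at $J+1$ points that include $a$ and $b$.

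Clearly, $|B|\le1$ on $\Re z\ge0$, with equality on the imaginary axis, and $\epsilon\le\{(b-a)/(b+a)\}^J$. Set

$$
D(x)=\sqrt{(x^2-a^2)(b^2-x^2)},\qquad
\Lambda=\frac{2\sum_jy_j}{1-\epsilon^2},\qquad
L_j(z)=\frac{B(z)}{B'(y_j)(z-y_j)}.
$$

**Lemma 3.** *The following hold, with constants independent of $J$.*

*(a) On $[a,b]$, $B=\epsilon\cos\omega$, where $\omega'=\Lambda\sqrt{1-\epsilon^2B^2}/D$. In particular, $|B'(y_j)|=\Lambda\epsilon/D(y_j)$ and*

$$
L_j(x)=\frac{\sin\{\omega(x)-\omega(y_j)\}}{\omega'(y_j)(x-y_j)}.
\tag{11}
$$

*(b) For every $\vartheta>0$, one can choose $J=J_T\asymp\log T$ so that*

$$
\epsilon=T^{-\vartheta+o(1)},\qquad \Lambda\sim\vartheta Q\log T.
\tag{12}
$$

*(c) On $\Re z\ge0$, $|L_j(z)|\le C/\epsilon$.*

*(d) For all $t\ge0$ and $x\in[a,b]$, $\big|e^{-tx}-\sum_je^{-ty_j}L_j(x)\big|\le CJ\epsilon$.*

*Proof.* We first check that

$$
(z^2-a^2)(b^2-z^2)B'(z)^2=\Lambda^2\{\epsilon^2-B(z)^2\}\{1-\epsilon^2B(z)^2\}.
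\tag{13}
$$

After multiplication by $\prod_j(z+y_j)^4$, both sides are polynomials of degree $4J$. Since $B(-z)=1/B(z)$, both vanish at $\pm a$ and $\pm b$, and both vanish doubly at the $J-1$ interior extrema and at their negatives. This accounts for $4J$ zeros, so the two sides are proportional. Their limits at infinity agree, which proves (13).

Between consecutive extrema, $B$ is monotone. Thus $B=\epsilon\cos\omega$, with $\omega$ continuous and increasing from $-J\pi$ to $0$, and (13) gives (a).

On $[0,a]$, $|B|$ decreases from $1$ to $\epsilon$. Separating variables in (13),

$$
\frac\Lambda Q=\int_\epsilon^1\frac{ds}{\sqrt{(s^2-\epsilon^2)(1-\epsilon^2s^2)}}=\log\frac1\epsilon+O(1).
$$

Since $J^{-1}\sum_jy_j$ is a Riemann sum, $\Lambda/J$ has a positive limit, and (b) follows. Part (c) follows from (a) and the bound $|B(z)/(z-y_j)|\le1/|z+y_j|\le1/a$.

For an entire function $F$ and a simple closed contour surrounding the $y_j$, the residue theorem gives Hermite's formula

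$$
F(z)\mathbf 1\{z\text{ inside}\}-\sum_jF(y_j)L_j(z)=\frac{B(z)}{2\pi i}\oint\frac{F(\xi)\,d\xi}{B(\xi)(\xi-z)}.
\tag{14}
$$

Take $F(\xi)=e^{-t\xi}$ and the boundary of the half-disc $\{\Re\xi>0,\ |\xi|<2bJ\}$. On this contour, $|F|\le1$, $|\xi-x|\ge a$, and $|1/B|\le\{(2J+1)/(2J-1)\}^J\le3$. This proves (d). $\square$

### A.3. Making the compensator negative

Lemma 3 will produce weights whose Laplace transforms are very small. That is not enough for (6), because the measures $\nu$ in (3) can have arbitrarily large mass. We show here that the sign of the transform can be corrected at negligible cost. The argument is a version of the tensor power trick.

Fix $b'>a$. Let $\mathcal E$ be the set of Laplace transforms of real signed measures on $[a,b']$ with total variation at most one, and define

$$
\Gamma_\ell(t)=\sup\Big\{|\Psi(t)|:\ \Psi\in\mathcal E,\ \sup_{s\ge0}|\Psi(s)|\le e^{-\ell}\Big\}.
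$$

**Lemma 4.** *Let $0<v_0<v_1$ and $\zeta>0$. For all large $\ell$, there is $P\in\mathcal E$ such that $0\le P\le e^{-\ell}$ on $[0,\infty)$ and $P\ge e^{-\zeta\ell}\Gamma_\ell$ on $[v_0\ell,v_1\ell]$.*

*Proof.* For $v>0$, put $V(v)=\sup_{l>0}l^{-1}\log\Gamma_l(lv)$. Clearly $V\le-1$, and the choice $\Psi(t)=e^{-l-at}$ shows that $V(v)\ge-1-av$.

If $\Psi$ is admissible in the definition of $\Gamma_l$, then so is $\Psi(\cdot+s)$ for $s\ge0$, and so is $t\mapsto\Psi(\lambda t)e^{-a(1-\lambda)t}$ for $0\le\lambda\le1$. Taking $s=lv'$ and $\lambda=v/(v+v')$ gives

$$
V(v)-av'\le V(v+v')\le V(v),\qquad v'\ge0.
$$

Hence $V$ is continuous.

For each $v\in[v_0,v_1]$, choose $l$ and a function $\Psi$ admissible for $\Gamma_l$ such that

$$
l^{-1}\log|\Psi(lv')|>V(v')-\zeta/2
$$

at $v'=v$. By continuity, this inequality holds on a neighbourhood of a closed interval centred at $v$. Finitely many of these intervals cover $[v_0,v_1]$.

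For each of them, let $n$ be the least even integer with $nl\ge\ell$, and consider $\Psi(t/n)^n$. This function lies between $0$ and $e^{-\ell}$. It belongs to $\mathcal E$, because it is the transform of the image of an $n$-fold product measure under averaging. Since $nl/\ell\to1$, uniformly for $v'$ in the interval we have

$$
\log\big\{\Psi(\ell v'/n)^n\big\}\ge\ell\{V(v')-\zeta/2-o(1)\}\ge\log\Gamma_\ell(\ell v')-\{\zeta/2+o(1)\}\ell .
$$

The number of intervals does not depend on $\ell$, so the average of these functions serves as $P$. $\square$

**Lemma 5.** *Fix $\vartheta,v_0>0$ and $0<\kappa<(b-a)/3$. Let $\psi_0=\psi_{0,T}$ be real signed measures on $[a,b-3\kappa]$ with total variation at most $T^{o(1)}$ and $\sup_{t\ge0}|\mathcal L\psi_0(t)|\le T^{-\vartheta+o(1)}$. Let $\psi$ be the density of the convolution of $\psi_0$ with the uniform law on $[2\kappa,2\kappa+(\log T)^{-2}]$, and put*

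$$
\beta_T=\sup_{0\le t\le v_0\log T}e^{at}|\mathcal L\psi_0(t)|,\qquad c_T=\beta_T/\kappa+2T^{-3/4},\qquad \zeta=\kappa v_0/3.
$$

*For large $T$, there is a function $\psi_1$ on $\mathcal X$ with*

$$
\|\psi_1\|_\infty\le CT^{-\zeta},\qquad 0\le\mathcal L\psi_1(t)\le T^{-\vartheta-\zeta}e^{-\kappa t/2},
\tag{15}
$$

*such that $w=\overline\psi-\overline{\psi_1}-c_T$ satisfies $\|w\|_\infty\le T^{o(1)}$ and, for all $f_b\in\mathcal C$,*

$$
-2c_T-2T^{-\vartheta-\zeta}f_b(\kappa/2)\le\int wf_b\le-T^{-3/4}.
\tag{16}
$$

*Here $f_b(\kappa/2)$ is defined by (3).*

*Proof.* Put $t_0=v_0\log T$ and $t_1=(v_0+1/\kappa)\log T$. Take $b'=b-3\kappa$ and $\ell=\vartheta\log T$, so that $|\mathcal L\psi_0|\le T^{o(1)}\Gamma_\ell$. Lemma 4 provides $P\in\mathcal E$ with $0\le P\le T^{-\vartheta}$ everywhere and $|\mathcal L\psi_0|\le T^{2\zeta}P$ on $[t_0,t_1]$.

Convolve the measure underlying $P$ with the uniform law on $[\kappa/2,\kappa]$, and let $\psi_1$ be $T^{-\zeta}$ times the resulting density. Then (15) holds. On $[t_0,t_1]$ we have $e^{-\kappa t}\le T^{-3\zeta}$, and therefore

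$$
|\mathcal L\psi(t)|\le e^{-2\kappa t}|\mathcal L\psi_0(t)|\le T^{-\zeta}e^{-\kappa t}P(t)\le\mathcal L\psi_1(t).
$$

For $t<t_0$ we use the definition of $\beta_T$, and for $t>t_1$ the bound $|\mathcal L\psi_0(t)|\le T^{o(1)}e^{-at}$. Altogether, for every $t\ge0$,

$$
|\mathcal L\psi(t)|\le\mathcal L\psi_1(t)+\{\beta_T+T^{-1+o(1)}\}e^{-(a+\kappa)t}.
$$

Each $f_b\in\mathcal C$ is a non-increasing density, so $f_b(a+\kappa)\le1/\kappa$. Integration against $\nu$ gives, uniformly over $\mathcal C$,

$$
\Big|\int\psi f_b\Big|\le\int\psi_1f_b+\beta_T/\kappa+T^{-1+o(1)},\qquad
0\le\int\psi_1f_b\le T^{-\vartheta-\zeta}f_b(\kappa/2).
$$

It remains to account for the bins. The function $\psi-\psi_1$ is bounded by $T^{o(1)}$ and vanishes to the left of $a+\kappa/2$. By convexity and monotonicity, $|f_b'|\le64/\kappa^2$ on $[a+\kappa/4,b]$. Averaging over bins therefore changes $\int(\psi-\psi_1)f_b$ by at most $T^{-1+o(1)}$, uniformly over $\mathcal C$. This proves (16). Finally, $\beta_T\le T^{o(1)}$, which gives the bound on $\|w\|_\infty$. $\square$

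### A.4. Two facts used in the lower bounds

**(F1)** Let $q$ be a real rational function with $|q(z)|\le\varepsilon|1+z|^{-p-1}$ on $\Re z\ge0$, where $p\ge1$. Then $q(x)=\int_0^\infty e^{-tx}\varrho(t)dt$ for a real function $\varrho$. The inversion integral along $\Re z=1/t$ gives

$$
|\varrho(t)|\le C\varepsilon(1+1/t)^{-p}\le C\varepsilon\min(t,1)^p .
$$

Consequently, under (A1), $(1-\eta)f_b+q$ has the form (3) whenever $0\le\eta\le1/2$ and $\varepsilon$ is small enough.

**(F2)** Consider Poisson processes with intensities $\lambda_0$ and $\lambda_1$ such that

$$
\sup|\lambda_1/\lambda_0-1|\to0,\qquad \int(\lambda_1-\lambda_0)^2/\lambda_0\to s^2.
$$

Under $\lambda_0$, the first two cumulants of the log-likelihood ratio tend to $-s^2/2$ and $s^2$, and the others tend to zero. The log-likelihood ratio therefore converges in distribution to $\mathcal N(-s^2/2,s^2)$. By the Neyman–Pearson lemma and Le Cam's third lemma, a test of asymptotic level $\alpha$ has limiting power at most $\Phi(s-z_\alpha)$. If $s=0$, the total variation distance tends to zero.

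### A.5. Proof of Proposition 1

Given $\Omega>0$, write $\varphi=\varphi_{\rm lo}+\varphi_{\rm hi}$ for the orthogonal decomposition into frequencies $|\xi|\le\Omega$ and $|\xi|>\Omega$. Then

$$
\|\varphi_{\rm hi}\|_2^2+\gamma\|\varphi_{\rm lo}\|_2^2=I_\gamma(\Omega)\|\varphi\|_2^2.
\tag{17}
$$

In statements of $L_2(\mathbb R)$ convergence, functions on an interval are extended by zero.

*Part (i).* Fix $0<\Omega<\Omega^*$, and choose $J$ as in (12) with $\vartheta=\Omega/\{\tau\rho(\mu)\}<1/2$. By Lemma 3,

$$
\sigma\omega'(\mu+\sigma s)\to\Omega\quad\text{locally uniformly in }s.
\tag{18}
$$

Let $y_{j_0}$ be the node nearest to $\mu$. Since $\omega$ increases by $\pi$ between consecutive nodes, $(y_{j_0}-\mu)/\sigma$ is bounded. Pass to a subsequence along which this ratio tends to some $s_0$ and the power tends to its limit superior. By (11) and (18), for each fixed integer $m$,

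$$
L_{j_0+m}(\mu+\sigma s)\to\frac{\sin\{\Omega(s-s_0)-m\pi\}}{\Omega(s-s_0)-m\pi}.
$$

The same formulas bound the left side by $C_m/(1+|s|)$ whenever $\mu+\sigma s\in\mathcal X$.

By the sampling theorem, these limits form an orthogonal basis of the $L_2$ functions with spectrum in $[-\Omega,\Omega]$. Let $\varphi_*$ be a finite real combination of them, with coefficients $b_m$, and define

$$
q(z)=\frac{(1-\gamma)\eta}{\sigma}\Big(\frac{1+\mu}{1+z}\Big)^{p+1}\sum_mb_mL_{j_0+m}(z).
$$

We have $\eta/(\sigma\epsilon)=T^{\vartheta-1/2+o(1)}\to0$. Hence Lemma 3(c) and (F1) show that, for large $T$,

$$
\widetilde f_b=\frac{f_b+q}{1+\int_{\mathcal X}q}\in\mathcal C.
$$

The bound $C_m/(1+|s|)$ gives $\sup_{\mathcal X}|q|=O(\eta/\sigma)\to0$ and $\int_{\mathcal X}|q|=O(\eta\log(1/\sigma))=o(T^{-1/2})$. By dominated convergence, the restriction of $q$ to $\mathcal X$ satisfies $(\sigma/\eta)q(\mu+\sigma\,\cdot)\to(1-\gamma)\varphi_*$ in $L_2(\mathbb R)$.

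Compare the null intensities $(T\widetilde f_b,T_b\widetilde f_b)$ with the alternative intensities $(Tf,T_bf_b)$. Their ratios tend to one uniformly. By (8), and because $\eta=o(T^{-1/2})$,

$$
T\int\frac{(f-\widetilde f_b)^2}{\widetilde f_b}+T_b\int\frac{(f_b-\widetilde f_b)^2}{\widetilde f_b}
\to h^2\,\frac{\|\varphi-(1-\gamma)\varphi_*\|_2^2+\gamma(1-\gamma)\|\varphi_*\|_2^2}{\|\varphi\|_2^2}.
$$

Apply (F2), and let $\varphi_*\to\varphi_{\rm lo}$ in $L_2$. By (17), the right side tends to $h^2I_\gamma(\Omega)$. Letting $\Omega\uparrow\Omega^*$ proves (i).

*Part (ii).* Apply Appendix A.2 to the interval $\mathcal X'=[a,b-3\kappa]$. Put $\mu'=\mu-2\kappa$, and let $\rho_\kappa$ be the value at $\mu'$ of the function in (4) for this interval. Since $\Omega>\Omega^*$, for small $\kappa$ we have $\vartheta=\Omega/(\tau\rho_\kappa)>1/2$. Choose $J$ as in (12). Then (18) holds with $\mu'$ in place of $\mu$.

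We first construct a weight that is close to $\varphi_{\rm hi}$ and orthogonal to every $L_j$. The rational function $B/\epsilon$ has degree $J$ and takes each value in $[-1,1]$ exactly $J$ times on $\mathcal X'$, counting multiplicity. It therefore omits $[-1,1]$ off $\mathcal X'$. Hence

$$
B/\epsilon=(U+U^{-1})/2,\qquad |U|<1,
$$

defines an analytic function $U$ on $\mathbb C\setminus\mathcal X'$, which is real on $\mathbb R\setminus\mathcal X'$. Since $\omega$ is analytic inside $\mathcal X'$ with $\omega'>0$, the boundary values of $U$ from above are $e^{i\omega}$.

Let $\mathcal H^2$ be the Hardy space of the upper half-plane, that is, the space of $L_2$ functions with spectrum in $[0,\infty)$. The function $BU=\epsilon(1+U^2)/2$ is bounded, and $L_jU$ is bounded near $y_j$. Thus $L_jU\in\mathcal H^2$.

Since $\varphi_{\rm hi}$ is real with spectrum in $|\xi|\ge\Omega$, we can write $\varphi_{\rm hi}(s)=\Im\{e^{i\Omega s}H(s)\}$ with $H\in\mathcal H^2$. Recall that every real $L_2$ function is the imaginary part of a unique element of $\mathcal H^2$, whose norm is larger by the factor $\sqrt2$. Let $H_T\in\mathcal H^2$ have imaginary part

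$$
\Im\{e^{-i\omega(\mu')}H(s)\}\,\mathbf 1\{\mu'+\sigma s\in\mathcal X'\}.
$$

Then $\|H_T-e^{-i\omega(\mu')}H\|_2\to0$. Define

$$
\psi_0(x)=\Im\Big\{U(x+i0)\,H_T\Big(\frac{x-\mu'}\sigma\Big)\Big\}.
$$

This function vanishes off $\mathcal X'$. By (18), $\psi_0(\mu'+\sigma\,\cdot)\to\varphi_{\rm hi}$ in $L_2$, and in particular $\|\psi_0\|_1=O(1)$.

The product of two $\mathcal H^2$ functions integrates to zero over $\mathbb R$. Applying this to $L_jU$ and the rescaled $H_T$, and taking imaginary parts, gives $\int L_j\psi_0=0$ for all $j$. Lemma 3(d) then yields

$$
\sup_{t\ge0}|\mathcal L\psi_0(t)|\le CJ\epsilon=T^{-\vartheta+o(1)}.
$$

Apply Lemma 5 with $v_0$ so small that $\vartheta-av_0>1/2$, and note that $\beta_T\le T^{-\vartheta+av_0+o(1)}$. The resulting $w$ satisfies (6), and $\int wf_b=o(\eta)$ for each fixed $f_b\in\mathcal C$.

Smoothing and bin averaging are $L_2$ contractions that act at scales $o(\sigma)$, while $\psi_1$ and $c_T$ are bounded by a negative power of $T$. Hence $w(\mu+\sigma\,\cdot)\to\varphi_{\rm hi}$ in $L_2$. Let $u$ be the bin average of the bounded function $\gamma\varphi_{\rm lo}((x-\mu)/\sigma)$. By Lemma 1, the test (5) is valid.

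To compute its power, note that an $L_2$-convergent sequence supported on intervals of length $O(1/\sigma)$ has $L_1$ norm $o(\sigma^{-1/2})$. Thus $\int(|w|+|u|)dx=o(\sqrt\sigma)$, and the squared means are negligible in $s_T^2$. Also, $f/f_b\to1$ uniformly. Using (17),

$$
\frac{d_T}\eta\to\langle\varphi_{\rm hi}+\gamma\varphi_{\rm lo},\varphi\rangle=I_\gamma(\Omega)\|\varphi\|_2^2,
$$

$$
\frac{Ts_T^2}{\sigma f_b(\mu)}\to\|\varphi_{\rm hi}\|_2^2+\{\gamma^2+\gamma(1-\gamma)\}\|\varphi_{\rm lo}\|_2^2=I_\gamma(\Omega)\|\varphi\|_2^2.
$$

Therefore $d_T/s_T\to h\sqrt{I_\gamma(\Omega)}$, and Lemma 1 gives the limiting power. When $\gamma=0$, we have $\int wf_s\to\|\varphi_{\rm hi}\|_2^2>0$, so Lemma 2 gives the last assertion. $\square$

### A.6. Proof of Proposition 2

Regard $f_s$ as an entire function. Both parts rest on the following calculation. For $\Lambda_*>0$, put

$$
r=(\sigma^2\Lambda_*)^{1/3},\qquad A=r^2/\sigma^2=(\Lambda_*/\sigma)^{2/3},\qquad
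\Theta(\phi)=e^{-i\phi}-\tfrac12e^{2i\phi}.
$$

Then, at $\xi=re^{i\phi}$,

$$
\frac{\Lambda_*}\xi-\frac{\xi^2}{2\sigma^2}=A\,\Theta(\phi),\qquad
\Re\Theta(\phi)=\frac34-\Big(\cos\phi-\frac12\Big)^2.
\tag{19}
$$

We shall take $\Lambda_*\asymp J$, so that $r^3\asymp J$. Expanding the factors of $B$ gives, uniformly for $|\xi|\ge r/2$,

$$
-\log B(\xi)=\frac{2\sum_jy_j}{\xi}+O\Big(\frac J{|\xi|^3}\Big)=\frac\Lambda\xi+O(1).
\tag{20}
$$

*Part (i).* Choose $J$ as in (12), for the moment with any $\vartheta>0$. Take $\Lambda_*=\Lambda$, so that $A\sim(2\vartheta)^{2/3}A_T$. Let

$$
F(z)=(1+z)^{p+1}f_s(z),\qquad R=\sum_jF(y_j)L_j.
$$

By (19) and (20), $|F/B|\le e^{3A/4+O(\sqrt A)}$ on the circles $|\xi|=r$ and $|\xi|=r+2$. Moreover, $|F|\le e^{A/2+O(\sqrt A)}$ on the disc $|z|\le r+2$. Every point is at distance at least one from one of the two circles. Using that circle in (14), we obtain

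$$
\sup_{\Re z\ge0}|R(z)|\le e^{3A/4+O(\sqrt A)},\qquad
\sup_{\mathcal X}|F-R|\le\epsilon\,e^{3A/4+O(\sqrt A)}.
\tag{21}
$$

Now fix $\vartheta>1/2$ with $\frac34(2\vartheta)^{2/3}<c$, and let $\eta\le e^{-cA_T}$. Then $\eta e^{3A/4+O(\sqrt A)}\to0$. By (21) and (F1), the function

$$
(1-\eta)f_b(x)+\eta(1+x)^{-p-1}R(x)
$$

has the form (3) for large $T$. It differs from $f$ by $o(\epsilon)=o(T^{-1/2})$, uniformly on $\mathcal X$. The same is true after it is normalized to a density $\widetilde f_{b,T}\in\mathcal C$. Fact (F2), with $s=0$, proves (i).

For use in (ii), take $p=1$ and $\vartheta=1$ in (21). The first assertion of (F1), which does not require (A1), gives

$$
f_s(x)=\int_0^\infty e^{-tx}\varrho(t)dt+O(T^{-1+o(1)})\ \text{ on }\mathcal X,\qquad \|\varrho\|_\infty\le T^{o(1)}.
\tag{22}
$$

*Part (ii).* Apply Appendix A.2 to $[a,b-3\kappa]$, with $\vartheta<1/2$ in (12), and take $\Lambda_*=(1-\kappa)\Lambda$. Since $Q$ is continuous in the endpoints and $c<3/4$, we can fix $\kappa\in(0,1)$ small and $\vartheta$ close to $1/2$ so that

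$$
\lim\frac{3A}{4A_T}>c.
\tag{23}
$$

Put $Y=10a/\kappa$ and $W(z)=\exp\{-\kappa\Lambda/(z+Y)\}$. For $m\in\{0,1\}$, let $\psi_0$ be the measure with mass $\epsilon\,y_j^mW(y_j)/B'(y_j)$ at each node $y_j$. By Lemma 3(a), its total variation is $O(1)$. For entire $F$, and any contour in $\Re\xi\ge0$ surrounding the nodes,

$$
\int F\,d\psi_0=\frac\epsilon{2\pi i}\oint F(\xi)\,\xi^m\,\frac{W(\xi)}{B(\xi)}\,d\xi.
\tag{24}
$$

We first bound the response of $\psi_0$ to backgrounds. For $\xi=x+iy$ with $0\le x\le a$ and $|y|\ge Y$,

$$
\log\frac1{|B(\xi)|}=\frac12\sum_j\log\Big(1+\frac{4xy_j}{(x-y_j)^2+y^2}\Big)\le\frac{a\Lambda}{y^2},
\qquad
\log|W(\xi)|\le-\frac{\kappa\Lambda Y}{5y^2}=-\frac{2a\Lambda}{y^2}.
$$

On the segment $[-iY,iY]$, we have $|B|=1$ and $\log|W|\le-2a\Lambda/Y^2$. In (24), use the boundary of the region

$$
\{\Re\xi>0,\ |\xi|<2bJ\}\setminus\{\Re\xi\le a,\ |\Im\xi|\ge Y\}.
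$$

On the part of this contour with $\Re\xi<a$, we have $|W/B|\le e^{-a\Lambda/Y^2}$. On the rest, $|W/B|\le3$. Hence

$$
|\mathcal L\psi_0(t)|\le CJ^2\epsilon\,\big(e^{-at}+e^{-a\Lambda/Y^2}\big),\qquad t\ge0.
$$

Choose $v_0>0$ with $v_0\log T\le\Lambda/Y^2$ for large $T$. Lemma 5 then applies to $\pm\psi_0$, with $c_T=O(J^2\epsilon)$. The resulting $w$ satisfies (6) and, for each fixed $f_b\in\mathcal C$,

$$
\int wf_b=O(J^2\epsilon).
\tag{25}
$$

We next bound the response to the signal from below. With $\psi$ as in Lemma 5, $\int\psi f_s=\int F\,d\psi_0$, where $F(z)$ is now the average of $f_s(z+y)$ over $2\kappa\le y\le2\kappa+(\log T)^{-2}$. Uniformly on $|z|\le r$, we have $F(z)=(1+o(1))f_s(z+2\kappa)$.

In (24), use the boundary of the right half-disc of radius $r$. The diameter contributes at most $\epsilon e^{A/2+O(\sqrt A)}$ in modulus. On the arc, (19), (20) and the expansion $\log W(\xi)=-\kappa\Lambda/\xi+\kappa\Lambda Y/\xi^2+O(1)$ give

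$$
\frac{FW}B(re^{i\phi})=(1+o(1))\exp\{A\Theta(\phi)+\sqrt A\,\chi(\phi)+E_T(\phi)\},
$$

where

$$
\chi(\phi)=\frac{\mu-2\kappa}\sigma e^{i\phi}+\frac{\kappa Y}{(1-\kappa)\sigma}e^{-2i\phi}.
$$

The remainder $E_T$ comes from a function that is analytic and uniformly bounded on $|\xi|\ge r/2$. By Cauchy's estimate, $E_T'$ is uniformly bounded as well.

We have $\Theta'(\pi/3)=0$ and $\Theta''(\pi/3)=-3e^{-i\pi/3}$. Let $Z_T$ be the value of the exponential above at $\phi=\pi/3$, so that $|Z_T|=e^{3A/4+O(\sqrt A)}$. On $[0,\pi/2]$, substitute $\phi=\pi/3+s/\sqrt A$. By (19), the integrand divided by $Z_T$ is dominated by $C\exp(-s^2/C+C|s|)$. Dominated convergence and conjugate symmetry show that the arc contributes

$$
\frac{\epsilon\,r^{m+1}}{\pi\sqrt A}\,\Re\Big[Z_T\big\{e^{i(m+1)\pi/3}\mathcal I+o(1)\big\}\Big],
\qquad
\mathcal I=\int_{\mathbb R}\exp\Big\{-\frac32e^{-i\pi/3}s^2+\chi'(\pi/3)s\Big\}ds .
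$$

The Gaussian integral $\mathcal I$ is nonzero. Every complex number $z$ satisfies $\max\{|\Re z|,|\Re(e^{i\pi/3}z)|\}\ge|z|/2$. We can therefore choose $m$ and the sign of $\psi_0$, depending on $T$, so that

$$
\int\psi f_s\ge\epsilon\,e^{3A/4-O(\sqrt A)}.
\tag{26}
$$

By (15) and (22), $|\int\psi_1f_s|\le T^{-\vartheta-\zeta+o(1)}+T^{-1+o(1)}=o(\epsilon)$. Bin averaging changes the integrals against $f_s$ by at most $T^{-1+o(1)}$, and $c_T=O(J^2\epsilon)$. Hence (26) also holds with $w$ in place of $\psi$. Lemmas 1 and 2 now give a valid test and the corresponding densities $g_T$.

Finally, (23), (25) and (26) give, for each fixed $f_b\in\mathcal C$ and large $T$,

$$
d_T=(1-\eta)\int wf_b+\eta\int wf_s\ge\epsilon\big\{e^{3A/4-cA_T-O(\sqrt A)}-O(J^2)\big\}\ge\epsilon=T^{-\vartheta+o(1)}.
$$

Both $s_T$ and $\widehat s$ are at most $T^{-1/2+o(1)}$, the latter with probability tending to one. Since $\vartheta<1/2$, Chebyshev's inequality shows that the power tends to one. $\square$
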